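# The Limits of Optimism in Linear Quadratic Gaussian (LQG) Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when optimism in the face of uncertainty gives $\sqrt T$ regret in partially observable linear quadratic Gaussian systems. First, optimism over confidence balls, the design of LqgOpt, has worst-case regret $T/\mathrm{polylog}(T)$ after a polylogarithmic warm-up. This holds for every estimator and update schedule, in every dimension, on every smooth nondegenerate set of models. Second, optimism over the least-squares ellipsoid has regret $\tilde O(\sqrt T/\mathfrak d)$ without warm-up or excitation, where $\mathfrak d$ is a product of open-loop and closed-loop determinants. The factor $1/\mathfrak d$ is necessary. Third, if measurements arrive one step late, the same algorithm has linear regret, as does optimism over any confidence set that uses only an upper bound on the noise. Testing the innovation covariance restores $\tilde O(\sqrt T)$ regret in both cases.

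## 1 Introduction

An optimistic agent keeps a set of plausible models and applies the optimal controller of the cheapest one. The usual justification is that a model which predicts the data correctly under its own controller also predicts its own cost correctly. An optimistic model should therefore be either refuted or nearly optimal. With an observed state, this argument gives $\tilde O(\sqrt T)$ regret (Abbasi-Yadkori and Szepesvári, 2011).

Lale et al. (2020a) carried the principle to partially observable systems. Their algorithm, LqgOpt, explores for a polylogarithmic number of steps, estimates the Kalman predictor from closed-loop data, and acts optimistically over balls around the estimate. Its $\tilde O(\sqrt T)$ bound relies on the closed loop being persistently exciting. That rate is now known for algorithms that inject probing signals (Athrey et al., 2024; Liu, 2026). These results leave open whether optimism alone explores enough.

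**Contributions:** We show that the answer depends on the shape of the confidence set and on the timing of the measurements (Table 1).

- The excitation hypothesis cannot be removed from LqgOpt by changing its estimator, radii or update schedule.
- Replacing the balls by the least-squares ellipsoid works, but the usual argument is not enough to prove it. The cost of an LQG model depends on its innovation covariance, which least squares does not test. We show that an algebraic property of the LQG controller tests it indirectly, and we determine the resulting factor in the regret.
- One step of delay destroys this property. On the same systems, with known noise variances, the regret of the same algorithm jumps from $\sqrt T$ to $T$.

**Table 1:** Worst-case regret of optimism.

| Work | Plausible set | Measurement | Regret |
|---|---|---|---|
| Abbasi-Yadkori and Szepesvári (2011) | ellipsoid | full state | $\tilde O(\sqrt T)$ |
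| Lale et al. (2020a) | balls | current | $\tilde O(\sqrt T)$, given excitation |
| **Theorem 3.1** | balls, polylogarithmic warm-up | current | $\tilde\Omega(T)$ |
| **Theorems 3.2(a), 3.3** | ellipsoid | current | $\tilde\Theta(\sqrt T/\mathfrak d)$ |
| **Theorem 3.4** | ellipsoid | delayed | $\Omega(T)$ |
| **Theorem 3.2(b)** | ellipsoid and covariance test | either | $\tilde O(\sqrt T)$ |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_V^2=\mathrm{Tr}(XVX^\top)$. The symbols $\lesssim$ and $\asymp$ hide constants.

A system $\Theta=(A,B,C)$, with $A$ stable, evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $u_t\in\mathbb R^p$. The noises are independent isotropic Gaussians with known variances, which we scale to one. The cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, with $Q\succeq0$ and $R\succ0$.

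The steady-state Kalman filter is defined by
$$\Sigma=A\Psi A^\top+I,\quad \Psi^{-1}=\Sigma^{-1}+C^\top C,\quad L=\Psi C^\top,\quad F=AL,\quad \bar A=A-FC.$$
Its innovation covariance is
$$E=I+C\Sigma C^\top=(I-CL)^{-1}.\tag{2}$$
Following Lale et al. (2020a), we take $x_0\sim\mathcal N(0,\Sigma)$. On any record of inputs and outputs, the filter of $\Theta$ computes
$$e_t=y_t-C\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+Fe_t=\bar A\hat x_t+Bu_t+Fy_t,\qquad \hat x_0=0.\tag{3}$$
If $\Theta$ generates the record, then $e_t\sim\mathcal N(0,E)$ is independent of the past. Primes denote the corresponding objects of another model $\Theta'$.

Let $v_t=(y_t,u_t)$, with $v_t=0$ for $t<0$, and let $\phi_t=(v_{t-1},\dots,v_{t-H})$ for a window $H\ge n$. The *predictor* $M(\Theta)$ is the row of blocks $C\bar A^j[F\ \,B]$, $0\le j<H$. For $t\le H$ we have $C\hat x_t=M(\Theta)\phi_t$.

**Definition 2.1.** Measurements are *current* if $u_t$ may depend on $y_0,\dots,y_t$. They are *delayed* if $u_t$ may depend only on $y_0,\dots,y_{t-1}$.

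Both conventions are standard, and LqgOpt uses the first. Let $P$ and $K$ be the control Riccati solution and gain, and put $\Lambda=A-BK$. They satisfy
$$P=C^\top QC+K^\top RK+\Lambda^\top P\Lambda,\qquad RK=B^\top P\Lambda.\tag{4}$$
Set $N=KL$ for current measurements and $N=0$ for delayed ones, and put $G=F-BN$. The *controller of $\Theta$* is $u_t=-K\hat x_t-Ne_t$, with the filter run on the whole record.

Whatever plant this controller acts on, $\hat x_{t+1}=\Lambda\hat x_t+Ge_t$, so (4) gives
$$c_t+\hat x_{t+1}^\top P\hat x_{t+1}-\hat x_t^\top P\hat x_t=e_t^\top\Pi e_t+2\hat x_t^\top\Xi e_t.\tag{5}$$
Here $\Pi=Q+N^\top RN+G^\top PG$ and $\Xi=C^\top Q+K^\top RN+\Lambda^\top PG$. The optimal average cost is $J(\Theta)=\mathrm{Tr}(\Pi E)$. By completing the square, any other admissible stabilizing linear controller exceeds it by the steady-state value of
$$\mathbb E\big[\nu_t^\top(R+B^\top PB)\nu_t\big],\qquad \nu_t=u_t+K\hat x_t+Ne_t.\tag{6}$$
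We define $\mathrm{REGRET}(T)=\sum_{t<T}(c_t-J(\Theta))$.

**Assumption 2.1.** The system lies in a known compact set $\mathcal S$ of stable systems with $(A,C)$ observable and $(A,F)$ controllable.

Apart from compactness, these conditions are among those of Lale et al. (2020a). Fix $\Gamma$ and $\rho\in(0,1)$ such that, throughout $\mathcal S$,
$$\|A^j\|,\ \|\bar A^j\|,\ \|\Lambda^j\|\le\Gamma\rho^j,\qquad \|B\|,\|C\|,\|K\|,\|L\|,\|E\|\le\Gamma.$$
Controllability of $(A,AL)$ makes $A$ invertible. Since $A=(I+BR^{-1}B^\top P)\Lambda$, the matrix $\Lambda$ is invertible too. Hence
$$\mathfrak d:=\min_{\Theta,\Theta'\in\mathcal S}|\det A\,\det\Lambda'|\in(0,1).$$

Fix a minimizer $\Theta_0$ of $J$ on $\mathcal S$, and break ties in its favor. The general lower bounds use one more assumption.

**Assumption 2.2.** The set $\mathcal S$ is a union of closed Euclidean balls of positive radius in the space of triples $(A,B,C)$. At $\Theta_0$ we have $KL\ne0$ and, if measurements are delayed, $(\Lambda,F)$ is controllable.

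Every compact body with $C^2$ boundary is such a union. For scalar systems with $Q>0$ and $B\ne0$, the conditions at $\Theta_0$ follow from Assumption 2.1.

## 3 Adaptive Control via Optimism

The algorithms we consider first apply independent $\mathcal N(0,\sigma_u^2I)$ inputs for $T_w\in[0,T]$ steps. At each later time they hold a plausible set $\mathcal C_t\subseteq\mathcal S$. This set may depend on the available data and on private randomness, and may be refreshed on any schedule.

**Definition 3.1.** An algorithm is *optimistic* if it executes the controller of $\Theta_0$ for as long as $\Theta_0$ has belonged to every plausible set.

This is a minimal requirement: exact minimization of $J$ over $\mathcal C_t$ satisfies it. Our general lower bounds state that
$$\mathrm{REGRET}(T)\ \ge\ \kappa\Big(T_w+\frac{T}{1+T_w}\Big)-\kappa'\sqrt T\quad\text{with probability at least }\tfrac12.\tag{7}$$
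The positive constants $\kappa,\kappa'$ depend only on $\mathcal S,\Theta_0,Q,R$ and $\sigma_u$.

### 3.1 Confidence Balls

A *ball algorithm* computes any estimate $\hat M_t$ and any radius $r_t$. Its plausible set contains every $\Theta'\in\mathcal S$ with $\|M(\Theta')-\hat M_t\|_F\le r_t$. It is *$r_0$-valid* if, under every $\Theta\in\mathcal S$, with probability at least $9/10$,
$$\|M(\Theta)-\hat M_t\|_F\le r_t\le r_0\qquad\text{for all }T_w\le t<T.$$

**Theorem 3.1 (Balls).** Let measurements be current and let Assumptions 2.1 and 2.2 hold. There is $r_0>0$, independent of $T$, $T_w$ and $H$, with the following property. For every $T_w$ there is a system in $\mathcal S$ on which every $r_0$-valid optimistic ball algorithm satisfies (7).

LqgOpt bounds the Frobenius error of its predictor. It then encloses all systems within that error, up to state coordinates, in a product of balls for $A,B,C,L$. With exact minimization, which it permits, it is therefore an optimistic ball algorithm. So its estimation and regret guarantees (Theorems 3.3 and 3.1 of Lale et al., 2020a) cannot both hold uniformly over $\mathcal S$ with a polylogarithmic warm-up.

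The conflict lies in the excitation argument, which needs the covariance of $\phi_t$ under a fixed LQG controller to be nonsingular. Under such a controller, the last $H$ inputs are linear functions of the last $H$ outputs and one filter state. The covariance has rank at most $mH+n$, so it is singular once $H>n/p$. Theorem 3.1 shows that neither a different proof nor different small radii can repair this.

### 3.2 The Confidence Ellipsoid

To avoid truncation bias, we take $H=T$ and penalize old lags. Define
$$V_0=\mathrm{diag}(\rho^{-j}I_{m+p})_{0\le j<T},\qquad V_t=V_0+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat M_t=\sum_{s<t}y_s\phi_s^\top V_t^{-1}.$$
There is a bound $S\ge\max_{\mathcal S}\|M(\Theta)\|_{V_0}$ that depends only on $\Gamma,\rho$ and the dimensions. Put
$$\beta_t=S+\sqrt{m\Gamma\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac m\delta\Big)},\qquad \mathcal C_t=\{\Theta'\in\mathcal S:\|M(\Theta')-\hat M_t\|_{V_t}\le\beta_t\}.\tag{8}$$

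> **Algorithm 1.** Starting at $t=0$, repeat:
> 1. Choose $\Theta'$ minimizing $J$ over $\mathcal C_t$ (any model if $\mathcal C_t$ is empty).
> 2. While $\|M(\Theta')-\hat M_t\|_{V_t}\le5\beta_t$, execute the controller of $\Theta'$.
> 3. Apply $u_t=0$ for $h$ steps.

Let $\iota=\log(3T/\delta)$. The version *with covariance test* makes two changes. Step 1 considers only models with
$$\Big\|\sum_{s<t}(e_s'e_s'^\top-E')\Big\|\le\kappa_0\iota\sqrt t,$$
and step 2, if begun at time $t_0$, lasts at most $t_0+1$ steps.

**Theorem 3.2 (Regret upper bound).** Let Assumption 2.1 hold, and let $h,\kappa_0$ be large enough constants. For every $\Theta\in\mathcal S$, each of the following holds with probability at least $1-5\delta$.

(a) With current measurements, Algorithm 1 has $\mathrm{REGRET}(T)\lesssim\iota^3\sqrt T/\mathfrak d$.

(b) With current or delayed measurements, Algorithm 1 with covariance test has $\mathrm{REGRET}(T)\lesssim\iota^3\sqrt T$.

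All constants depend only on $n,m,p,\Gamma,\rho,\|Q\|$ and $\|R\|$.

The ellipsoid (8) uses the innovation covariance only through the bound $E\preceq\Gamma I$. The next two lower bounds apply to every confidence set with this feature.

**Definition 3.2.** An algorithm is *noise-robust* if the following holds for every $\Theta\in\mathcal S$. Suppose the data follow (3), with i.i.d. centered Gaussian innovations of any covariance $\preceq\Gamma I$. Then, with probability at least $9/10$, $\Theta\in\mathcal C_t$ for all $t$.

Algorithm 1 with $\delta\le1/10$ is optimistic and noise-robust, by Theorem F.1. Enlarging the plausible sets preserves the coverage property.

**Theorem 3.3 (The determinant is necessary).** Let measurements be current, $n=m=p=1$ and $Q=R=1$. For every small enough $\alpha>0$ and every $T\ge\alpha^{-8}$, there is a set $\mathcal S$ of two systems that satisfies Assumption 2.1 with absolute $\Gamma,\rho$ and with $\mathfrak d\asymp\alpha^2$. On one of them, every noise-robust optimistic algorithm with $T_w=0$ has $\mathrm{REGRET}(T)\gtrsim\sqrt T/\mathfrak d$ with probability at least $1/2$.

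Taking $\alpha=T^{-1/8}$ gives regret of order at least $T^{3/4}$ on scalar systems with bounded parameters and a strongly convex cost.

### 3.3 One Step of Delay

**Theorem 3.4 (Delay).** Let measurements be delayed and let Assumptions 2.1 and 2.2 hold. For every $T_w$ there is a system in $\mathcal S$, independent of $T$, on which every noise-robust optimistic algorithm satisfies (7). In particular, Algorithm 1 has linear regret on a fixed system in $\mathcal S$.

A scalar example shows the mechanism. Describe a scalar system by $(a,b,l)=(A,CB,CL)$. Every triple with $|a|<1$ and $0<l<1$ occurs, with $C^2=l/(1-l)-a^2l$, and it has $E=1/(1-l)$. Take $Q=R=1$ and
$$\Theta_0=(\tfrac35,\tfrac45,\tfrac13),\qquad \Theta=(\tfrac25,\tfrac15,\tfrac12).$$
The delayed controller of $\Theta_0$ is $u_t=-\hat y_t/3$, where $\hat y_t$ is the predicted output. Under it, both models predict $\hat y_{t+1}=\frac2{15}\hat y_t+\frac15y_t$.

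Suppose the plant is $\Theta$, whose optimal cost is about $2.094$. The model $\Theta_0$ promises $1.575$, and its controller costs $2.1$. Its predictions are exactly right forever. It errs only in the size of the prediction errors, claiming variance $3/2$ instead of $2$.

## 4 Regret Analysis

The lower bounds construct systems whose Kalman filters agree along the trajectories of the controller of $\Theta_0$, but whose optimal gains differ from its gain. The main difficulty is to place these systems inside an arbitrary smooth $\mathcal S$. Because $\Theta_0$ minimizes $J$ on $\mathcal S$, they must cost more than $\Theta_0$. We find deformations that keep the filter and increase the output spectrum or the innovation covariance in the semidefinite order.

For the upper bound, call one execution of step 2 an *epoch*. For an epoch of length $\ell$ with model $\Theta'$, let $d_t=e_t'-e_t=(M(\Theta)-M(\Theta'))\phi_t$. The next two lemmas hold on an event of probability at least $1-4\delta$.

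**Lemma 4.1.** For both versions of Algorithm 1, all inputs, outputs and filter states are $O(\iota)$, and $\beta_T\lesssim\iota$. There are $O(\iota^2)$ epochs, and $\sum_t\|d_t\|^2\lesssim\iota^2$ within each.

By (5), an epoch then costs about $\ell\,\mathrm{Tr}(\Pi'E)$, whereas optimism controls $\mathrm{Tr}(\Pi'E')$. It remains to compare $E$ with $E'$.

**Lemma 4.2.** With current measurements, every epoch satisfies $\sqrt\ell\,\|E-E'\|\lesssim\iota/\mathfrak d$.

The reason is a zero of the controller. By (2), the noise transfer function $I+C(\omega I-A)^{-1}F$ equals $E^{-1}$ at $\omega=0$. The current-measurement controller of $\Theta'$ has transfer function $-\omega K'(\omega I-(I-L'C')\Lambda')^{-1}L'$, which vanishes there. Feedback therefore cannot hide this value, and $1/\mathfrak d$ is the price of extrapolating from the unit circle to the origin. The delayed controller generally has no such zero.

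## 5 Related Works

Biasing an adaptive controller toward cheap models goes back to Kumar and Becker (1982). Campi and Kumar (1998) and Prandini and Campi (2001) developed it for linear systems. Abbasi-Yadkori and Szepesvári (2011) gave the finite-time analysis with an observed state. Our ellipsoid and our count of epochs by determinants follow Abbasi-Yadkori et al. (2011). Closed-loop regression on the predictor form follows Lale et al. (2020b), and the exponentially weighted penalty is standard (Chen et al., 2012).

The perturbation $(A+\Delta K,B+\Delta)$, which a fixed feedback cannot detect, is classical (Polderman, 1986). It underlies the $\sqrt T$ lower bounds of Simchowitz and Foster (2020) and Ziemann and Sandberg (2025), and it is one ingredient of ours. That low-order feedback gives uninformative data is also classical (Gevers et al., 2009). Ziemann and Sandberg (2025) and Athrey et al. (2024) questioned excitation hypotheses on the optimal LQG controller. Wagenmaker et al. (2021) showed that low regret limits the accuracy of identification under state feedback.

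The rate $\sqrt T$ is not new under partial observation. For positive definite weights, see the quadratic perturbation bound of Mania et al. (2019) and the algorithms of Simchowitz et al. (2020) and Athrey et al. (2024). Liu (2026) determines minimax rates on compact affine families using probing and residual covariances. Our covariance test shares with that work the observation that residual covariances determine the cost.

Our results concern optimism itself. Lattimore and Szepesvári (2017) showed that it can miss instance-optimal constants in linear bandits. To our knowledge, no lower bound above $\sqrt T$, and no $\sqrt T$ guarantee without an excitation hypothesis, was known for optimism in LQG.

## 6 Conclusion

Under partial observation, optimism over balls cannot give $\sqrt T$ worst-case regret after a short warm-up. Optimism over the ellipsoid can, with a necessary factor $1/\mathfrak d$, provided the controller uses the current measurement. A covariance test removes both qualifications.

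Our lower bounds are worst-case statements about optimistic algorithms, and their hard systems lie near the cheapest model in $\mathcal S$. They do not determine the regret of LqgOpt at a typical interior system, where changes of controller may supply excitation.

# Appendix

Appendix A collects the tools for the lower bounds. Appendices B, C and D prove Theorems 3.1, 3.4 and 3.3. Appendix E proves the upper bounds, and Appendix F states the standard results used. In Appendices A–C, unadorned matrices belong to $\Theta_0$.

## A Tools for the Lower Bounds

**Lemma A.1.** Let $(A',B',C',\Psi')$ be close to $(A,B,C,\Psi)$, with $\Psi'$ symmetric. There is a system of the form (1) that, after a change of state coordinates, has matrices $(A',B',C')$ and Kalman gain $L'=\Psi'C'^\top$. It depends smoothly on the quadruple and equals $\Theta_0$ at $(A,B,C,\Psi)$.

*Proof.* Put $\Sigma'=(\Psi'^{-1}-C'^\top C')^{-1}$ and $W=\Sigma'-A'\Psi'A'^\top$. These are close to $\Sigma$ and $I$, hence positive definite. By construction, $\Sigma'$ solves the filter Riccati equation for process noise covariance $W$. The substitution $x\mapsto W^{-1/2}x$ makes that covariance $I$. ∎

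Predictions, innovation covariances and costs do not depend on coordinates, so we compute them before this substitution.

**Lemma A.2.** Let Assumption 2.2 hold and suppose $\nabla J(\Theta_0)\ne0$. There is $\kappa_1$ such that $\mathcal S$ contains every $\Theta$ near $\Theta_0$ with $J(\Theta)-J(\Theta_0)\ge\kappa_1\|\Theta-\Theta_0\|_F^2$.

*Proof.* The point $\Theta_0$ minimizes $J$ on a ball of some radius $r$ inside $\mathcal S$. It is thus on the boundary of that ball, and the gradient points to the center. The ball is
$$\{\Theta:\ \|\Theta-\Theta_0\|_F^2\le2r\langle\nabla J,\Theta-\Theta_0\rangle/\|\nabla J\|_F\}.$$
Apply Taylor's theorem. ∎

**Lemma A.3.** The Riccati solution $P'$ and gain $K'$ of $(A',B',C')=(A+\Delta K,B+\Delta,C)$ satisfy
$$(R+B'^\top P'B')(K'-K)=\Delta^\top P\Lambda+O(\|\Delta\|^2).$$

*Proof.* Since $A'-B'K=\Lambda$, the left side equals $B'^\top P'\Lambda-RK$. The gain $K$ has cost matrix $P$ on the new system. So $P'\preceq P$ for all small $\Delta$, with equality at $\Delta=0$. By smoothness, $P'=P+O(\|\Delta\|^2)$. Now use (4). ∎

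Let $\pi_0$ be the policy that runs the warm-up and then the controller of $\Theta_0$ forever. We couple an algorithm with $\pi_0$ by using the same noise and private randomness. An optimistic algorithm agrees with $\pi_0$ until $\Theta_0$ first leaves the plausible set.

**Lemma A.4.** Suppose the controller of $\Theta_0$ stabilizes $\Theta$, with excess average cost $g$. Under $\pi_0$, with probability at least $9/10$,
$$\mathrm{REGRET}(T)\ge T_w\sigma_u^2\,\mathrm{Tr}R+(T-T_w)g-O(\sqrt T).$$
The constant is uniform over bounded families whose open and closed loops are uniformly exponentially stable.

*Proof.* The steady-state warm-up cost is at least the cost of zero input plus $\sigma_u^2\mathrm{Tr}R$, hence at least $J(\Theta)+\sigma_u^2\mathrm{Tr}R$. Covariances converge geometrically in both phases. This gives the bound in expectation, with error $O(1)$.

The total cost is $\|\mathcal G\zeta\|^2$ for a standard Gaussian vector $\zeta$ of dimension $O(T)$. Impulse responses decay geometrically, so $\|\mathcal G\|=O(1)$. The variance is $2\|\mathcal G^\top\mathcal G\|_F^2=O(T)$. Apply Chebyshev's inequality. ∎

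Consider two processes run under $\pi_0$, with one-step predictions $\hat y_t,\hat y_t'$ and the same innovation covariance $\succeq I$. By the chain rule, their Kullback–Leibler divergence is at most $\frac12\sum_t\mathbb E\|\hat y_t-\hat y_t'\|^2$. Pinsker's inequality gives
$$\sum_{t<T}\mathbb E\|\hat y_t-\hat y_t'\|^2\le\tfrac1{25}\quad\Longrightarrow\quad\text{total variation}\le\tfrac1{10}.\tag{9}$$

**Lemma A.5.** Suppose the predictions of $\Theta\in\mathcal S$ and $\Theta_0$ satisfy the hypothesis of (9) when $\pi_0$ acts on $\Theta$. Then, on $\Theta$, every noise-robust optimistic algorithm agrees with $\pi_0$ throughout, with probability at least $8/10$.

*Proof.* Consider the auxiliary process (3) with the matrices of $\Theta_0$ and the innovation covariance of $\Theta$. Under it, $\Theta_0$ leaves the plausible set with probability at most $1/10$. This event is determined by the trajectory up to the first exit, so it has the same probability under $\pi_0$. By (9), its probability under $\Theta$ is at most $2/10$. ∎

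## B Confidence Balls, Proof of Theorem 3.1

**Step 1: systems that share the filter.** Let $Y\succ0$ solve $Y=\Lambda^\top Y\Lambda+I$. For small $\eta$ and $s$, set
$$\Psi_\eta^{-1}=\Psi^{-1}+\eta Y,\qquad C_\eta=C+\eta L^\top Y,\qquad \Lambda_\eta=(I-LC_\eta)^{-1}(I-LC)\Lambda,$$
$$B_s=(1+s)B,\qquad A_{\eta,s}=\Lambda_\eta+B_sK.$$
The inverse exists because $\det(I-LC)=1/\det E$. Lemma A.1 gives systems $\Theta_{\eta,s}$. Since $C_\eta^\top=\Psi_\eta^{-1}L$, all of them have Kalman gain $L$. Their innovation covariance is $E_\eta=(I-C_\eta L)^{-1}$.

Write $f_t=\hat x_t+Le_t$ for the filtered state of $\Theta_0$, and $f_t'$ for that of $\Theta_{\eta,s}$. While $u_t=-Kf_t$,
$$f_{t+1}=(I-LC)\Lambda f_t+Ly_{t+1},\qquad f'_{t+1}-f_{t+1}=(I-LC_\eta)A_{\eta,s}(f_t'-f_t).\tag{10}$$
The last matrix is stable, so the two filters agree in steady state. On the plant $\Theta_{\eta,s}$, the closed loop is then
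$$f_t=\Lambda_\eta f_{t-1}+Le_t',\qquad y_t-C_\eta f_t=E_\eta^{-1}e_t',\qquad e_t'\sim\mathcal N(0,E_\eta).\tag{11}$$
Its average cost $\mathcal V(\eta)$ does not depend on $s$.

**Step 2: the cost increases with $\eta$.** Let $q$ be the delay variable on the unit circle, and put
$$U=(I-q(I-LC)\Lambda)^{-1}L,\qquad D_\eta=I-C_\eta U,\qquad Z=(I-q\Lambda)^{-1}L.$$
By (10), $f=Uy$. By (11), the spectral density $\Phi_\eta$ of $y$ satisfies
$$D_\eta\Phi_\eta D_\eta^*=I-C_\eta L.$$
In particular, $D=D_0$ is invertible. At $\eta=0$, (11) also gives $U=ZED$, and hence $U\Phi_0D^*=Z$.

Differentiate at $\eta=0$, denoting derivatives by dots, and use $Z-L=q\Lambda Z$:
$$D\dot\Phi D^*=L^\top YZ+Z^*YL-L^\top YL=Z^*YZ-(Z-L)^*Y(Z-L)=Z^*Z.$$
Thus $\dot\Phi\succeq0$. With integrals over the normalized circle, $\mathcal V(\eta)=\int\mathrm{Tr}[(Q+U^*K^\top RKU)\Phi_\eta]$. Since $UD^{-1}=ZE$,
$$\dot{\mathcal V}\ge\int\|R^{1/2}KZEZ^*\|_F^2>0.$$
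Indeed, a zero integral would force $KZ\equiv0$, but the constant Fourier coefficient of $KZ$ is $KL\ne0$.

**Step 3: two systems in $\mathcal S$.** Let $g(\eta,s)=\mathcal V(\eta)-J(\Theta_{\eta,s})$. This function is nonnegative and vanishes at the origin. So $\partial_\eta J=\dot{\mathcal V}>0$ there, and Lemma A.2 applies.

Put $\Theta_\pm=\Theta_{\gamma s^2,\pm s}$ for a constant $\gamma$. Lemma A.3 with $\Delta=\pm sB$, together with (4), gives
$$(R+B^\top PB)(K_\pm-K)=\pm sRK+O_\gamma(s^2).$$
In (6) we have $\nu_t=(K_\pm-K)f_t$, and the covariance of $f_t$ is at least $LL^\top$. Since $RKL\ne0$,
$$g(\gamma s^2,\pm s)=g_0s^2+O_\gamma(s^3),$$
where $g_0>0$ does not depend on $\gamma$. Therefore
$$J(\Theta_\pm)-J(\Theta_0)=(\gamma\dot{\mathcal V}-g_0)s^2+O_\gamma(s^3).$$
The coefficient of $s^2$ in $\|\Theta_\pm-\Theta_0\|_F^2$ is also independent of $\gamma$. Fix $\gamma$ large. Lemma A.2 then gives $\Theta_\pm\in\mathcal S$ for all small $s>0$.

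**Step 4: a small ball containing both also contains $\Theta_0$.** Write $M_\pm,M_0$ for the predictors, and put $\bar M=(M_++M_-)/2$. The predictor blocks and their first two derivatives decay geometrically. Hence $\|M_0-\bar M\|_F\le\kappa_2s^2$, uniformly in $H$.

The pair $(\bar A,C)$ is observable and $B\ne0$, so there is a first $j<n$ with $C\bar A^jB\ne0$. At $\eta=0$ the corresponding block of $\Theta_{\eta,s}$ is
$$C\big(\bar A+sBK(I-LC)\big)^j(1+s)B=(1+s)C\bar A^jB.$$
Thus $\|M_+-M_-\|_F\ge\kappa_3s$ for small $s$.

Suppose $M_+$ and $M_-$ are both within $r$ of some $\hat M$. The parallelogram law gives
$$\|\bar M-\hat M\|_F\le\sqrt{r^2-\kappa_3^2s^2/4}\le r-\kappa_3^2s^2/(8r).$$
If $r\le r_0:=\kappa_3^2/(8\kappa_2)$, then $M_0$ is also within $r$ of $\hat M$.

**Step 5: the data cannot separate them.** The systems $\Theta_\pm$ share $C_\eta$, $L$ and $E_\eta$. On a common record, $\xi_t=\hat x_t^+-\hat x_t^-$ obeys
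$$\xi_{t+1}=\bar A_+\xi_t+2sB(u_t+Kf_t^-),\qquad \xi_0=0.$$
Under $\pi_0$, the vector $u_t+Kf_t^-$ has bounded second moment during the warm-up. Afterwards it decays geometrically, by (10). Hence $\sum_t\mathbb E\|C_\eta\xi_t\|^2\lesssim s^2(1+T_w)$. Take $s$ to be a small constant multiple of $(1+T_w)^{-1/2}$, so that (9) applies.

Let $\tau$ be the first time at which $r_t>r_0$ or the ball misses one of $M_\pm$. By Step 4, the algorithm agrees with $\pi_0$ before $\tau$. Let $\mathcal F_\pm$ be the event that $\tau<T$ and the validity inequalities for $M_\pm$ fail at $\tau$.

Validity gives $\mathbb P_{\Theta_\pm}(\mathcal F_\pm)\le1/10$, under the algorithm and hence under $\pi_0$. By (9), $\mathbb P_{\Theta_+}(\tau<T)\le3/10$. Lemma A.4 with $g\asymp1/(1+T_w)$ now gives (7) on $\Theta_+$. ∎

## C Delayed Measurements, Proof of Theorem 3.4

For small $s$, keep $C$ and set
$$\Psi_s=\Psi+s\Psi K^\top K\Psi,\quad A_s=A(I+s\Psi K^\top K)^{-1},\quad \Delta_s=-sA_s\Psi K^\top,\quad B_s=B+\Delta_s.$$
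Let $\Theta_s$ be given by Lemma A.1. We have $A_s=A+\Delta_sK$ and $A_s\Psi_s=A\Psi$. Hence
$$F_s=F,\qquad A_s-B_sK=\Lambda,\qquad E_s^{-1}=E^{-1}-s(KL)^\top KL.$$

**Predictions.** On a common record, $\xi_t=\hat x_t^s-\hat x_t$ obeys
$$\xi_{t+1}=\bar A_s\xi_t+\Delta_s(u_t+K\hat x_t),\qquad\xi_0=0.$$
Under $\pi_0$, the forcing term vanishes after the warm-up. Therefore
$$\sum_t\mathbb E\|C\xi_t\|^2\lesssim s^2T_w.\tag{12}$$

**Cost.** On $\Theta_s$, the controller of $\Theta_0$ produces its nominal steady-state closed loop, driven by innovations of covariance $E_s$. Its average cost is $\mathcal V(s)=\mathrm{Tr}(\Pi E_s)$.

By (4), $A^\top P\Lambda=K^\top RK+\Lambda^\top P\Lambda$ and $A^\top PA=A^\top P\Lambda+K^\top(R+B^\top PB)K$. Thus
$$A^\top PA\succeq A^\top P\Lambda\succeq K^\top RK.\tag{13}$$
It follows that $\Pi=Q+L^\top A^\top PAL\succeq(KL)^\top R\,KL$. So, at $s=0$,
$$\dot{\mathcal V}=\mathrm{Tr}\big(\Pi E(KL)^\top KL\,E\big)\ge\|R^{1/2}KLE(KL)^\top\|_F^2>0.$$

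**Suboptimality.** Lemma A.3 gives
$$(R+B^\top PB)(K_s-K)=-sK\Psi A^\top P\Lambda+O(s^2).$$
The matrix $K\Psi A^\top P\Lambda$ is nonzero, because (13) implies
$$K\Psi A^\top P\Lambda\Psi K^\top\succeq(K\Psi K^\top)R(K\Psi K^\top)\ne0.$$
Controllability of $(\Lambda,F)$ makes the steady-state covariance of $\hat x_t$ positive definite. By (6), the excess cost is $g(s)=\mathcal V(s)-J(\Theta_s)\asymp s^2$.

**Conclusion.** We have shown that $J(\Theta_s)-J(\Theta_0)=\dot{\mathcal V}s+O(s^2)$. By Lemma A.2, $\Theta_s\in\mathcal S$ for small $s>0$. Take $s$ to be a small constant multiple of $(1+T_w)^{-1/2}$. Then (12) and Lemmas A.5 and A.4 give (7). ∎

## D The Determinant, Proof of Theorem 3.3

Use the scalar parameters $(a,b,l)$ of Section 3.3, with the state scaled so that $C=1$. Then
$$P=1+a^2\psi,\qquad \Pi=1+(al)^2\psi,\qquad J=\Pi/(1-l),$$
where $\psi=P/(1+b^2P)$ is a smooth function of $(a^2,b)$.

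Let $\Theta_0=(2\alpha,1,\frac12)$, with quantities $P_0$ and $\Pi_0$. Its gain $k$ and closed-loop pole $\lambda$ are both $\alpha+O(\alpha^3)$, and $k=P_0\lambda$. For $0<s\le1$ and small $\eta\ge0$, define $\Theta$ by
$$b=1+s,\qquad l=\tfrac12+\eta,\qquad al=(\lambda+bk)/2.$$
Both systems have open-loop and optimal closed-loop poles of order $\alpha$. So $\mathcal S=\{\Theta_0,\Theta\}$ has absolute $\Gamma,\rho$ and has $\mathfrak d\asymp\alpha^2$.

First take $\eta=0$. The two filters agree under the controller of $\Theta_0$. As in Lemma A.3, the optimal gain $k'$ of $\Theta$ satisfies
$$(1+b^2P)(k'-k)=\lambda(bP-P_0)=\lambda s(1+O(\alpha^2)),$$
where we used $P-P_0=O(\alpha^2s)$. By (6), $\Pi_0-\Pi\asymp\alpha^2s^2$.

Increasing $\eta$ keeps $al$ fixed and changes $a^2$ by $O(\alpha^2\eta)$. It therefore changes $\Pi$ by $O(\alpha^4\eta)$. Set $\eta=\gamma\alpha^2s^2$, with $\gamma$ a large absolute constant and $\alpha$ small. Then $J(\Theta)\ge2\Pi+4\eta>2\Pi_0=J(\Theta_0)$, so $\Theta_0$ is the minimizer.

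Now let the controller of $\Theta_0$ act on $\Theta$, and let $e^0$ be the residual of its filter. With $q$ the delay operator,
$$(1-aq)y=bqu+(1-a(1-l)q)e,$$
$$(1-\tfrac\lambda2q)u=-\tfrac k2y,\qquad (1-\tfrac\lambda2q)e^0=(1-\lambda q)y.$$
Eliminate $u$ and $y$. The choice of $al$ cancels the term linear in $q$ on the right, leaving
$$\big[(1-aq)(1-\tfrac\lambda2q)+\tfrac{bk}2q\big](e^0-e)=-a\lambda\eta\,q^2e.$$
The bracket is $1+O(\alpha)$ on the closed unit disk. So the loop is uniformly stable and $\mathbb E(e_t^0-e_t)^2\lesssim\alpha^4\eta^2$. By (5), the excess cost is
$$g=(\Pi_0-\Pi)/(1-l)+O(\alpha^2\eta)\gtrsim\alpha^2s^2.$$

The sum in (9) is $O(T\alpha^8s^4)$. Take $s^2$ to be a small constant multiple of $\alpha^{-4}T^{-1/2}\le1$. Lemmas A.5 and A.4 give regret at least $\Omega(\sqrt T/\alpha^2)-O(\sqrt T)$. This proves the theorem for small $\alpha$. ∎

## E Regret Upper Bound, Proof of Theorem 3.2

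Here unadorned matrices belong to the true system. Let $\mathbf e_t=(e_t,\dots,e_{t+2n-1})$. Each of the following events has probability at least $1-\delta$.

1. $\|M(\Theta)-\hat M_t\|_{V_t}\le\beta_t$ for all $t\le T$.
2. $\max_{t<T}\|e_t\|\lesssim\sqrt\iota$.
3. $\|\sum_{s<t}(e_se_s^\top-E)\|\le\kappa_0\iota\sqrt t$ for all $t\le T$.
4. $\lambda_{\min}(\sum_{t\in\mathcal I}\mathbf e_t\mathbf e_t^\top)\gtrsim|\mathcal I|$ for every interval $\mathcal I\subseteq[0,T)$ longer than a suitable constant times $\iota$.

The first follows from Theorem F.1, applied to each output coordinate. The others follow from Theorem F.2 and union bounds. For the fourth, keep every $2n$-th vector; these are independent and have covariance $\succeq I$. We work on the intersection of the four events, where the true system is always a candidate in step 1.

**Proof of Lemma 4.1.** Let
$$Z=\max_{t<T}\|v_t\|,\qquad \bar e=\beta_T+\max_{t<T}\|e_t\|,\qquad Z_1=\bar e+(h+1)\rho^hZ.$$
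Until $h$ is fixed, implied constants do not depend on it.

Consider an epoch $[t_0,t_1]$ with model $\Theta'$. The model passes the test of step 2 at time $t_1$, so
$$\sum_{t<t_1}\|d_t\|^2\le\|M(\Theta)-M(\Theta')\|_{V_{t_1}}^2\le36\beta_T^2.\tag{14}$$

If $t_0>0$, the preceding $h$ inputs are zero. Stability of $A$ gives $\|y_s\|\lesssim\bar e+\rho^{s-t_0+h}Z$ during that pause. The filter state of any model at $t_0$ is $O(\sum_{s<t_0}\rho^{t_0-s}\|v_s\|)$, hence $O(Z_1)$. If $t_0=0$, these states are zero.

Within the epoch, $\hat x_{t+1}'=\Lambda'\hat x_t'+G'e_t'$. By (14), $\|e_t'\|\lesssim\bar e$ for $t<t_1$. So $\hat x_t'$ for $t\le t_1$, and $v_t$ for $t<t_1$, are $O(Z_1)$. By (3), the same holds for the true filter state at $t_1$, for $v_{t_1}$, and for the outputs in the following pause.

Therefore $Z\lesssim\bar e+(h+1)\rho^hZ$. For a large enough constant $h$, this gives $Z\lesssim\bar e$.

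Hadamard's inequality gives
$$\log\frac{\det V_T}{\det V_0}\le(m+p)\sum_{j\ge0}\log(1+\rho^jTZ^2)\lesssim\log^2(3+TZ^2).$$
Thus $Z\lesssim\iota+\log(3+Z)$, and so $Z,\beta_T\lesssim\iota$. All filter states are $O(Z)$, so $\|d_{t_1}\|\lesssim\iota$. Adding this term to (14) bounds the sum over the epoch.

If the model is rejected at time $t$, then
$$\|M(\Theta)-M(\Theta')\|_{V_t}>4\beta_t\ge2\|M(\Theta)-M(\Theta')\|_{V_{t_0}}.$$
Since $V_t\succeq V_{t_0}$, this implies $\det V_t\ge4\det V_{t_0}$, which can happen $O(\iota^2)$ times. The length limit in the version with covariance test adds $O(\log T)$ epochs. ∎

**Proof of Lemma 4.2.** Within the epoch, $\xi_t=(\hat x_t,\hat x_t')$ satisfies $\xi_{t+1}=\mathcal T(\mathcal U\xi_t+\mathcal Le_t)$ and $d_t=\mathcal H\xi_t$, where
$$\mathcal T=\begin{bmatrix}A&-BK'\\0&\Lambda'\end{bmatrix},\quad \mathcal U=\begin{bmatrix}I&0\\L'C&I-L'C'\end{bmatrix},\quad \mathcal L=\begin{bmatrix}L\\L'\end{bmatrix},\quad \mathcal H=[C\ \ -C'].$$
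By (2), the two blocks of $\mathcal U^{-1}\mathcal L$ are $L$ and $L'E'E^{-1}$. Consequently
$$\mathcal H\mathcal U^{-1}\mathcal L=(I-E^{-1})-(E'-I)E^{-1}=(E-E')E^{-1}.$$

Let $\sum_{j=0}^{2n}\chi_j\omega^j$ be the characteristic polynomial of $\mathcal A=\mathcal{TU}$. Its coefficients are bounded, and
$$|\chi_0|=|\det A\,\det\Lambda'|/\det E'\gtrsim\mathfrak d.$$
For $t_0\le t\le t_1-2n$, the Cayley–Hamilton theorem eliminates $\xi_t$ and gives
$$\sum_{j=0}^{2n}\chi_jd_{t+j}=\sum_{i=0}^{2n-1}\mathcal N_ie_{t+i}.$$
The matrices $\mathcal N_i$ do not depend on $t$, and the first is
$$\mathcal N_0=\mathcal H\sum_{j\ge1}\chi_j\mathcal A^j\,\mathcal U^{-1}\mathcal L=-\chi_0(E-E')E^{-1}.$$

Take squared norms and sum over $t$. If $\ell$ exceeds a constant times $\iota$, event 4 and Lemma 4.1 give
$$\ell\,\mathfrak d^2\|E-E'\|^2\lesssim\ell\|\mathcal N_0\|_F^2\lesssim\sum_{t=t_0}^{t_1}\|d_t\|^2\lesssim\iota^2.$$
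For shorter epochs, the claim follows from $\|E-E'\|\le\Gamma$. ∎

**Proof of Theorem 3.2.** Sum (5) for $\Theta'$ over an epoch, with $e_t'=e_t+d_t$. By Lemma 4.1 and Cauchy–Schwarz, the terms containing $d_t$ total $O(\iota^2\sqrt\ell)$. The boundary terms and the following pause cost $O(\iota^2)$. What remains is $\ell\,\mathrm{Tr}(\Pi'E)+\sum_t\mu_t$, where
$$\mu_t=e_t^\top\Pi'e_t-\mathrm{Tr}(\Pi'E)+2\hat x_t'^\top\Xi'e_t.$$

Set $\mu_t=0$ during pauses and whenever $\|\hat x_t'\|$ exceeds the bound of Lemma 4.1. These conditions and the model in use are determined before $e_t$. So the $\mu_t$ are martingale differences with sub-exponential scale $O(\iota)$. By Theorem F.3, their total is $O(\iota^2\sqrt T)$ with probability at least $1-\delta$.

Optimism gives $\mathrm{Tr}(\Pi'E')=J(\Theta')\le J(\Theta)$. Hence
$$\mathrm{REGRET}(T)\lesssim\iota^2\sqrt T+\sum_{\text{epochs}}\big(\iota^2\sqrt\ell+\ell\|E-E'\|\big).$$
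There are $O(\iota^2)$ epochs, so $\sum\sqrt\ell\lesssim\iota\sqrt T$. Part (a) now follows from Lemma 4.2.

For part (b), a model selected at $t_0\ge1$ has $\sum_{s<t_0}\|d_s\|^2\le4\beta_T^2$. Therefore
$$\Big\|\sum_{s<t_0}(e_s'e_s'^\top-e_se_s^\top)\Big\|\lesssim\iota^2\sqrt{t_0}.$$
The covariance test and event 3 then give $\sqrt{t_0}\,\|E-E'\|\lesssim\iota^2$. Since $\ell\le t_0+1$, every epoch, including the first, has $\ell\|E-E'\|\lesssim\iota^2\sqrt\ell$. This proves (b). ∎

## F Technical Lemmas and Theorems

For stable $A$, each of the two Riccati equations has a unique positive semidefinite solution, and that solution is stabilizing (Lancaster and Rodman, 1995). It depends smoothly on the coefficients, by the implicit function theorem.

**Theorem F.1 (Abbasi-Yadkori et al., 2011).** Let $\phi_s$ be predictable vectors, and let $\epsilon_s$ be conditionally sub-Gaussian scalars with variance proxy $\Gamma$. Let $V_t=V_0+\sum_{s<t}\phi_s\phi_s^\top$ with $V_0\succ0$. With probability at least $1-\delta$, for all $t$,
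$$\Big\|V_t^{-1/2}\sum_{s<t}\epsilon_s\phi_s\Big\|^2\le\Gamma\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta\Big).$$

**Theorem F.2 (Davidson and Szarek, 2001).** Let $X$ be a $k\times d$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, every unit vector $v$ satisfies $\big|\|Xv\|-\sqrt k\big|\le\sqrt d+x$.

**Theorem F.3 (Bernstein's inequality for martingales).** Let $\mu_t$ be martingale differences with $\mathbb E[\exp(|\mu_t|/b)\mid\text{past}]\le2$. With probability at least $1-\delta$,
$$\sum_{t<T}\mu_t\lesssim b\big(\sqrt{T\log(1/\delta)}+\log(1/\delta)\big).$$
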